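# A short proof of the identifiability theorem for Hermitian determinantal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Launay, Desolneux and Galerne showed that, under an irreducibility and a rank condition, the law of a finite determinantal point process determines its Hermitian kernel up to transposition and conjugation by a diagonal unitary matrix. Their proof rests on theorems of Hartfiel and Loewy. We give a short, self-contained proof under the same hypotheses. It uses one differential identity for the inverse of the kernel minus a diagonal matrix of variables. We also show that the rank condition cannot be dropped for stationary processes on pixels, which disproves a conjecture of the same authors.

**Keywords:** Determinantal point processes, identifiability, principal minors, diagonal similarity, stationarity

## 1. Introduction

A determinantal point process (DPP) is a random set whose inclusion probabilities are the principal minors of a matrix, its kernel. Samples can therefore reveal only what these minors determine, and one needs to know how much of the kernel that is.

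Let $\mathcal Y=\{1,\dots,N\}$. For an $N\times N$ matrix $M$ and $\alpha,\beta\subset\mathcal Y$, write $M_{\alpha\times\beta}$ for the submatrix with rows in $\alpha$ and columns in $\beta$, and $M_\alpha=M_{\alpha\times\alpha}$. A Hermitian matrix $K$ with $0\preceq K\preceq I$ is an *admissible kernel*, and $X\sim\mathrm{DPP}(K)$ means that

$$\mathbb P(A\subset X)=\det(K_A),\qquad\forall A\subset\mathcal Y.$$

Transposition and conjugation by a diagonal matrix preserve this law. Launay, Desolneux and Galerne [8, Theorem 16] proved that there is no other ambiguity if the kernel is irreducible and its off-diagonal blocks have rank at least two. For the main implication they invoke Hartfiel and Loewy [7, Theorem 7] and Loewy [9, Theorem 1], papers of 21 and 42 pages. Our purpose is to prove it directly.

Several ingredients below are known. Inverting the matrix after adding variables to its diagonal is the method of [7, 9], and Lemma 1 is [7, Theorem 1]. For these two papers we follow the accounts in [1, 4]. The derivative formula (2) is classical, and a polynomial form of it is central in the work of Al Ahmadieh and Vinzant [2]. Deng and Zhang [5] use such an inverse to compare signings of graphs.

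The closest works are those of Aravind et al. [3] and Mantelos [10]. The first shows that a singular off-diagonal $2\times2$ submatrix of the generic inverse extends to a block of rank one, which implies our Lemma 3. The second proves diagonal similarity up to transposition when all off-diagonal entries and off-diagonal $2\times2$ minors are non-zero. It starts from the alternative on triangles that appears below as (8), and continues with a case analysis of the cycles on four points. Combining these two works with the lemmas of [7] gives another route to the theorem.

Our contribution is that the single identity (6) replaces both arguments, each by a few lines. The resulting proof needs no induction on $N$, no expansion of minors of order three or four, no analysis of cycles and no separate treatment of small $N$.

Section 2 derives the identity. Section 3 proves the theorem and then considers stationary kernels on the pixels of an image.

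## 2. The resolvent of a kernel

### 2.1 Notations and definitions

A complex $N\times N$ matrix $K$ is *irreducible* if $K_{\alpha\times\beta}\neq0$ for every partition of $\mathcal Y$ into two non-empty sets $\alpha,\beta$. Equivalently, its directed graph is strongly connected. It satisfies the *rank condition* if $\operatorname{rank}K_{\alpha\times\beta}\ge2$ for every partition with $|\alpha|\ge 2$ and $|\beta|\ge2$. This condition is empty when $N\le3$. We put $\mathcal Y^*=\mathcal Y\setminus\{1\}$.

We compute in the field $\mathbb F=\mathbb C(t_1,\dots,t_N)$ of rational functions, so "non-zero" means "not identically zero". Let $T=\operatorname{diag}(t_1,\dots,t_N)$ and $\partial_z=\partial/\partial t_z$. The polynomial

$$f_K=\det(K-T)=\sum_{A\subset\mathcal Y}\det(K_A)\prod_{x\notin A}(-t_x)\tag{1}$$

is non-zero, and knowing it amounts to knowing the principal minors of $K$. We call $G=(K-T)^{-1}$ the *resolvent* of $K$. Differentiating $(K-T)G=I$ gives

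$$\partial_zG_{xy}=G_{xz}G_{zy},\tag{2}$$

and Cramer's rule gives

$$G_{xx}=-\partial_xf_K/f_K.\tag{3}$$

Finally, for every partition $\alpha,\beta$ of $\mathcal Y$,

$$\operatorname{rank}K_{\alpha\times\beta}\le\operatorname{rank}G_{\alpha\times\beta}.\tag{4}$$

This is part of the nullity theorem [6], and we recall the argument. If $v\in\mathbb F^N$ and $Gv$ both vanish on $\alpha$, then $v'=Gv$ and $(K-T)v'=v$ both vanish on $\alpha$. So $G$ injects the null space of $G_{\alpha\times\beta}$ into that of $(K-T)_{\alpha\times\beta}=K_{\alpha\times\beta}$. The latter matrix has the same rank over $\mathbb F$ as over $\mathbb C$.

### 2.2 Properties

**Lemma 1 (Non-zero entries [7])** *If $K$ is irreducible, then every entry of $G$ is non-zero.*

**Proof** Fix $x$, and let $\alpha=\{z:G_{xz}\ne0\}$ and $\beta=\mathcal Y\setminus\alpha$. The set $\alpha$ is non-empty because $G$ is invertible. For $z\in\alpha$ and $y\in\beta$, we have $G_{xz}G_{zy}=\partial_zG_{xy}=0$, so $G_{zy}=0$. By (4), $K_{\alpha\times\beta}=0$, so $\beta$ is empty. ■

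When a resolvent has no zero entry, we normalize it by its first row and column, setting

$$a_{xy}=\frac{G_{xy}}{G_{x1}G_{1y}},\qquad w_x=G_{1x}G_{x1}.\tag{5}$$

Note that $a_{x1}=a_{1x}=1/G_{11}$ for all $x$.

**Lemma 2 (Differential identity)** *If $G$ has no zero entry, then for all $x,y,z\in\mathcal Y$,*

$$\partial_za_{xy}=w_z\big[(a_{zy}-a_{xy})\,a_{xz}-a_{zy}a_{xy}\big].\tag{6}$$

**Proof** By (2), the logarithmic derivative of $a_{xy}$ is

$$\frac{\partial_za_{xy}}{a_{xy}}=\frac{G_{xz}G_{zy}}{G_{xy}}-\frac{G_{xz}G_{z1}}{G_{x1}}-\frac{G_{1z}G_{zy}}{G_{1y}}=w_z\Big(\frac{a_{xz}a_{zy}}{a_{xy}}-a_{xz}-a_{zy}\Big).$$

Multiply by $a_{xy}$. ■

Thus, given $w_z$, *two different entries $a_{xy}$ and $a_{zy}$ of one column determine $a_{xz}$*. We use this observation twice, first in the next lemma and then in the theorem.

**Lemma 3 (Distinct entries)** *If $K$ is irreducible and satisfies the rank condition, then $a_{xy}\ne a_{zy}$ for all distinct $x,y,z\in\mathcal Y^*$.*

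**Proof** Fix $y\in\mathcal Y^*$ and $c\in\mathbb F$, and let

$$\alpha=\{x\in\mathcal Y\setminus\{1,y\}:a_{xy}=c\},\qquad\beta=\mathcal Y\setminus\alpha.$$

We must show that $|\alpha|\le1$. For each $z\in\beta$, the entry $a_{xz}$ is the same for all $x\in\alpha$. Indeed, it is $1/G_{11}$ if $z=1$, and $c$ if $z=y$. For any other $z\in\beta$ we have $a_{zy}\ne c$, and (6) gives

$$a_{xz}=\frac{w_z^{-1}\partial_zc+a_{zy}c}{a_{zy}-c}.$$

Since $G_{xz}=G_{x1}a_{xz}G_{1z}$, the rows of $G_{\alpha\times\beta}$ are proportional. By (4), $\operatorname{rank}K_{\alpha\times\beta}\le1$. As $\beta$ contains $1$ and $y$, the rank condition forces $|\alpha|\le1$. ■

## 3. Identifiability for determinantal point processes

### 3.1 Equivalence classes of Hermitian kernels

Let $\mathcal D_N$ be the set of $N\times N$ diagonal unitary matrices. The following statement is [8, Theorem 16].

**Theorem 4 (Identifiability for Hermitian kernels)** *Let $N\ge1$, and let $K_1,K_2$ be admissible kernels on $\mathcal Y$. Assume that $K_1$ is irreducible and satisfies the rank condition. The following are equivalent:*

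*(i) $\mathrm{DPP}(K_1)=\mathrm{DPP}(K_2)$;*

*(ii) $K_2$ or $K_2^T$ equals $D^{-1}K_1D$ for some invertible diagonal matrix $D$;*

*(iii) $K_2$ or $K_2^T$ equals $D^{-1}K_1D$ for some $D\in\mathcal D_N$.*

**Proof** Clearly (iii) implies (ii). Also (ii) implies (i), because transposition and diagonal conjugation preserve principal minors. Assume (i), and let $G$ and $H$ be the resolvents of $K_1$ and $K_2$.

*Comparing the entries.* We have $f_{K_1}=f_{K_2}$, so $G_{xx}=H_{xx}$ by (3). Applying $\partial_y$ gives

$$G_{xy}G_{yx}=H_{xy}H_{yx},\qquad\forall x,y\in\mathcal Y.\tag{7}$$

By Lemma 1 and (7), neither $G$ nor $H$ has a zero entry, and both give the same functions $w_x$. Let $a$ and $b$ be their respective normalizations (5). From (5) and (2),

$$a_{xy}a_{yx}=\frac{G_{xy}G_{yx}}{w_xw_y},\qquad a_{xy}+a_{yx}=\frac{\partial_yw_x}{w_xw_y}.$$

The right-hand sides are unchanged when $H$ replaces $G$. A sum and a product determine an unordered pair, so for all $x,y$,

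$$(a_{xy},a_{yx})=(b_{xy},b_{yx})\quad\text{or}\quad(a_{xy},a_{yx})=(b_{yx},b_{xy}).\tag{8}$$

For $x,y\in\mathcal Y^*$, write $x\sim y$ if $a_{xy}=b_{xy}$, and $x\approx y$ if $a_{xy}=b_{yx}$. By (8), both relations are reflexive and symmetric, and every pair satisfies at least one of them.

*Both relations are transitive.* Let $x,y,z\in\mathcal Y^*$ be distinct, with $x\sim y$ and $z\sim y$. Subtracting the identity (6) for $b$ from the identity (6) for $a$ leaves

$$0=w_z\,(a_{zy}-a_{xy})\,(a_{xz}-b_{xz}).$$

By Lemma 3, $x\sim z$. So $\sim$ is an equivalence relation. Replacing $K_2$ by $K_2^T$ transposes $b$ and exchanges the two relations, so $\approx$ is an equivalence relation too.

*One relation holds for all pairs.* Suppose that $x\not\sim y$ for some $x,y\in\mathcal Y^*$, so that $x\approx y$. Every $z\in\mathcal Y^*$ satisfies $z\not\sim x$ or $z\not\sim y$, hence $z\approx x$ or $z\approx y$. Thus $\approx$ has a single class. After transposing $K_2$ if necessary, we may therefore assume that $a_{xy}=b_{xy}$ for all $x,y\in\mathcal Y^*$. This also holds when $x$ or $y$ is $1$, since $G_{11}=H_{11}$.

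*Recovering the kernel.* Let $D=\operatorname{diag}(d_x)$, where $d_x=H_{1x}/G_{1x}=G_{x1}/H_{x1}$ by (7). Then

$$H_{xy}=H_{x1}\,a_{xy}\,H_{1y}=d_x^{-1}G_{xy}\,d_y.$$

Inverting gives $K_2-T=D^{-1}(K_1-T)D$, that is, $K_2=D^{-1}K_1D$. Evaluate this identity at a point $t\in\mathbb R^N$ where none of the non-zero polynomials $f_{K_1}$ and $f_{K_1}G_{1x}$, $x\in\mathcal Y$, vanishes. The matrices $G(t)$ and $H(t)$ are Hermitian, so (7) gives $|H_{1x}(t)|=|G_{1x}(t)|\neq0$. Hence $D(t)\in\mathcal D_N$, which proves (iii). ■

**Remark 5** Hermitian symmetry was used only in the final evaluation. Without it, we still have $d_1=1$, and $d_y/d_x=K_2(x,y)/K_1(x,y)$ whenever $K_1(x,y)\ne0$. So $D$ is constant by irreducibility. With formal derivatives, the proof thus gives the theorem of Hartfiel and Loewy [7] for matrices over any field. Loewy's refinement [9] requires rank at least two for only one of the blocks $K_{\alpha\times\beta}$ and $K_{\beta\times\alpha}$. We do not reprove that refinement, which adds nothing for Hermitian matrices because the two ranks are then equal.

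### 3.2 Equivalence classes of DPixP kernels

Let $\Omega=\mathbb Z/N_1\mathbb Z\times\mathbb Z/N_2\mathbb Z$ be a periodic grid of pixels. For $C:\Omega\to\mathbb C$, put

$$\widehat C(\xi)=\sum_{x\in\Omega}C(x)e^{-2i\pi\langle x,\xi\rangle},\qquad\langle x,\xi\rangle=\frac{x_1\xi_1}{N_1}+\frac{x_2\xi_2}{N_2}.$$

The kernel $K(x,y)=C(x-y)$ is admissible when $\widehat C$ takes its values in $[0,1]$. Its DPP is the determinantal pixel process $\mathrm{DPixP}(C)$ of [8]. For completeness, we deduce [8, Proposition 17] by a condensed form of the Fourier argument given there.

**Proposition 6 (Identifiability for DPixP [8])** *Suppose that the kernels $K_j(x,y)=C_j(x-y)$, $j=1,2$, satisfy the hypotheses of Theorem 4. Then $\mathrm{DPixP}(C_1)=\mathrm{DPixP}(C_2)$ if and only if there are $\tau\in\Omega$ and $\varepsilon\in\{-1,1\}$ such that*

$$\widehat C_2(\xi)=\widehat C_1(\varepsilon\xi-\tau),\qquad\forall\xi\in\Omega.\tag{9}$$

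**Proof** We show that (9) is equivalent to (ii) for any two stationary kernels. Transposing $K_2$ changes $\widehat C_2(\xi)$ into $\widehat C_2(-\xi)$, so it suffices to match the case $\varepsilon=1$ with the relation $DK_2=K_1D$. For $D=\operatorname{diag}(d(x))$, this relation reads

$$d(y+z)\,C_2(z)=C_1(z)\,d(y),\qquad\forall y,z\in\Omega.$$

Take the Fourier coefficient in $y$ at a frequency $-\tau$ where $\widehat d$ is non-zero. This gives $C_2(z)=e^{2i\pi\langle z,\tau\rangle}C_1(z)$, which is (9) with $\varepsilon=1$. For the converse, take $d(x)=e^{-2i\pi\langle x,\tau\rangle}$. ■

It is conjectured in [8, Section 4.1] that Proposition 6 holds for all admissible stationary kernels. The next example shows that it does not. It is a stationary instance of the partial transpositions studied in [1, 4, 10].

**Example 7** Take $N_1=N_2=3$, with frequencies in $\{-1,0,1\}^2$, and define

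$$\widehat C_1(\xi_1,-1)=0,\qquad\widehat C_1(\xi_1,0)=\frac{2+\xi_1}{4},\qquad\widehat C_1(\xi_1,1)=1,$$

and $\widehat C_2(\xi_1,\xi_2)=\widehat C_1(\xi_1,-\xi_2)$. Both functions take the value $1/2$ only at the origin, so (9) would force $\tau=0$. Then $\varepsilon=1$ fails at $\xi=(0,1)$, and $\varepsilon=-1$ fails at $\xi=(1,0)$.

The two processes nevertheless have the same law. Let $\Pi_k$ be the $3\times3$ matrix with entries $\frac13e^{2i\pi k(m-n)/3}$, and let $P=\sum_{k=-1}^1\frac{2+k}4\Pi_k$. With the pixels listed row by row,

$$K_1=P\otimes\Pi_0+I\otimes\Pi_1,\qquad K_2=P\otimes\Pi_0+I\otimes\Pi_1^T.$$

Put $U=I\otimes\frac1{\sqrt3}(1,1,1)^T$ and $M=I\otimes\Pi_1-T$. Then $K_1-T=M+UPU^T$ and $K_2-T=M^T+UPU^T$. The identity $\det(I+AB)=\det(I+BA)$ gives

$$f_{K_1}=\det(M)\,\det\big(I+P\,U^TM^{-1}U\big).$$

Since $M$ is block diagonal, $U^TM^{-1}U$ is diagonal, so it is unchanged when $M$ is transposed. Hence $f_{K_1}=f_{K_2}$, and the laws agree by (1).

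Here $K_1(x,y)=P(x_1,y_1)/3\ne0$ whenever $x_1\ne y_1$, so $K_1$ is irreducible. The rank condition fails when $\alpha$ is one row of pixels.

## 4. Conclusion

The identifiability theorem for Hermitian DPP kernels follows from differentiating the normalized resolvent. The law of the process determines each pair of opposite entries up to a swap. Under the rank condition, identity (6) shows that one choice works for all pairs. Example 7 shows that stationarity and irreducibility cannot replace that condition.
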